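\documentclass[reprint,onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Sharp worst-case limits of key-node estimation in low rank graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A stationary process of rank $l$ is determined by $l$ of its components, called key nodes. Low rank graphical identification uses this fact under measurement noise: it first models and filters the key nodes, and then recovers the other nodes from them. In this paper, we determine the worst-case limits of this scheme for Gaussian processes of McMillan degree at most $n$ in white noise of variance $\sigma^2$. Suppose that the best $k\ge l$ nodes, but not all nodes, may be used with delay $d$, and put $r=k-l+1$. Over real processes whose spectral factor is normalized, uniformly stable and uniformly minimum phase, the worst mean square error has order $\sigma^{1/\mu}+1/(d+1)$, where $\mu=\lfloor n/\max\{r,2r-l\}\rfloor$, whenever $\mu\ge1$. When $\mu=0$, the error with unlimited delay has order $\sigma^2$. The constants depend on the dimension, the degree and the margin. The lower bounds hold for every estimator, even with the model known. The matching upper bounds follow from a maximum-volume principle for rational matrices. We also consider models with a stable causal relation between the nodes, with no stability margin imposed on that relation. There the minimax rate for the innovation log-determinant from $N$ noisy samples is $N^{-1/(4n)}$ if only the key nodes are used, and $N^{-1/2}$ if all nodes are used.
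\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The signals of a large network are often driven by a small number of independent sources. The vector of node signals then has a rank deficient spectral density. Processes of this kind arise in dynamic factor analysis and in dynamic networks, and their structure and identification have been studied in \cite{AD08,CLP23,CPL23,CL25b}.

Let $y(t)$ have dimension $p=m+l$ and rank $l$. After a reordering of its components,
\begin{align}\label{eq:relation}
 y(t)=\begin{bmatrix}y_m(t)\\ y_l(t)\end{bmatrix},\qquad y_m(t)=H(z)y_l(t),
\end{align}
where $y_l$ has full rank \cite{CLP23}. The entries of $y_l$ are called key nodes. Unlike abstract factors, they are physical signals, and without noise they carry all the information in $y$.

Cao and Li \cite{CL25} carried this idea over to noisy measurements $\zeta=y+e$. Their first stage identifies an innovation model for $y_l$ and computes an estimate $\hat y_l$, using only the measurements $\zeta_l$ of the key nodes. Their second stage estimates $H$, and the remaining nodes are filtered by $\hat y_m=\hat H\hat y_l$. Their simulations show high accuracy under weak noise. It is natural to ask how far such a scheme can be improved by a better filter, a better first-stage estimator, a better choice of key nodes, or a few additional ones.

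For static processes the answer is favorable. The $l$ rows of maximal volume in a $p\times l$ matrix express all other rows with coefficients of modulus at most one \cite{GT01}, so the error is $O(\sigma^2)$. Refined bounds for $k\geq l$ rows are given in \cite{AB13}. A dynamic process, however, needs one set of rows that works at every frequency. Park and Nakatsukasa \cite{PN24} reuse row sets for parameter-dependent matrices, and update them when the error grows. For a given set of sensors, the effect of zeros on filtering is classical \cite{KS72}, and error formulas for filter banks with erased channels appear in \cite{DKG01}. Generic tall systems have no zeros \cite{AD08}, but this gives no uniform error bound. The closest negative result is due to Cao, Lindquist and Picci \cite{CLP23}. They answered a question of Deistler with a two-node example in which neither choice of key node gives a stable $H$. To our knowledge, the worst-case error of the best $k$ nodes has not been determined.

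In this paper, we determine its order for Gaussian processes of McMillan degree at most $n$. Put $r=k-l+1$ and $\mu=\lfloor n/\max\{r,2r-l\}\rfloor$. Consider real processes whose full spectral factor is normalized, uniformly stable and uniformly minimum phase. For $l\le k<p$ and $\mu\ge1$, the worst mean square error of the best $k$ nodes with delay $d$ has order
\begin{align}\label{eq:law}
 \sigma^{1/\mu}+\frac1{d+1}.
\end{align}
The margin can be dropped if $k<2l$. For complex processes it can be dropped for every $k$, with $\mu=\lfloor n/r\rfloor$. In particular, with $l$ key nodes the error can be $\sigma^{1/n}/4$ or more for every choice of the nodes, while the unfiltered data have error $p\sigma^2$. The order $\sigma^{1/n}$ persists among models in which every choice gives a stable causal $H$, if the poles of $H$ may approach the unit circle.

The main work is to show that our examples are the worst possible. We prove that $l+\lfloor n/(\mu+1)\rfloor$ rows of a rational matrix of degree $n$ always express all other rows with coefficients that grow no faster than a pole of order $\mu$. The constant does not depend on the matrix.

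The first stage has a statistical limit of the same kind. Its objective is the innovation log-determinant of $y_l$. Over a class of models with stable causal $H$, again with no margin on $H$, we show that the minimax rate for this quantity is $N^{-1/(4n)}$ from the key nodes and $N^{-1/2}$ from all nodes. All these results concern the worst case, and an individual process may behave much better.

The paper is arranged as follows. Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:problem} formulates the two problems. Section~\ref{sec:lower} constructs the lower bounds for filtering. Section~\ref{sec:select} proves the selection principle and the matching upper bounds. Section~\ref{sec:ident} treats identification. Two examples are given in Section~\ref{sec:example}, and Section~\ref{sec:conclu} concludes. The standard results we use are stated in the Appendix.

\section{Notations and Preliminaries}\label{sec:notation}

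All processes are stationary, Gaussian and of zero mean. The symbol $z$ is the forward shift, and $\Tbb$ is the unit circle. We write $\int F$ for $\int_{-\pi}^{\pi}F(e^{i\theta})\,d\theta/2\pi$. The region $|z|\ge1$ includes $z=\infty$.

{\bf For matrices.} Denote by $X'$ and $X^*$ the transpose and conjugate transpose, by $\|X\|$ the spectral norm, and by $\|X\|_F$ the Frobenius norm. Denote by $X_S$ the rows of $X$ indexed by $S$, and by $\iota_j$ the $j$-th coordinate vector. For a matrix function, $\|X\|_\infty=\sup_{\Tbb}\|X\|$.

{\bf For constants.} The letters $c,C$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $p$ and $n$, and on the margin $\gamma$ when one is imposed. We write $x\asymp y$ for $cy\le x\le Cy$, and set $1/(d+1)=0$ for $d=\infty$.

{\bf For points near the circle.} For any $a\in\Cbb$,
\begin{align}\label{eq:arc}
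 |e^{i\theta}-a|\ge |\theta-\arg a|/\pi\qquad\text{when }|\theta-\arg a|\le\pi,
\end{align}
with $\arg 0=0$. This follows by comparing $a$ with a nearest point of $\Tbb$.

\section{Problem description}\label{sec:problem}

\subsection{Low rank graphical model}

Consider the measurement model of \cite{CL25},
\begin{align}\label{eq:model}
 \zeta(t)=y(t)+e(t),\qquad y(t)=W(z)w(t).
\end{align}
Here $w$ and $e$ are independent white noises with covariances $I_l$ and $\sigma^2I_p$, where $1\le l<p$ and $0<\sigma\le1$.

Denote by $\Wcal_n$ the class of real, proper, stable rational $p\times l$ matrices $W$ of normal rank $l$ and McMillan degree at most $n$, normalized by $\|W\|_\infty\le1$. Denote by $\Wcal_n^{\Cbb}$ the same class with complex coefficients and circular complex noises. For a margin $0<\gamma<1$, denote by $\Wcal_n(\gamma)$ the set of $W\in\Wcal_n$ such that
\begin{align}\label{eq:margin}
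 \text{all poles lie in }|z|\le1-\gamma,\qquad W(z)^*W(z)\succeq\gamma^2I\quad\text{for }|z|\ge1 .
\end{align}
Condition \eqref{eq:margin} says that the process as a whole has a well-conditioned innovation model. We use realizations
\begin{align}\nonumber
 W(z)=\mathbf D+\mathbf C(zI-\mathbf A)^{-1}\mathbf B
\end{align}
of dimension exactly $n$, padding a minimal realization with zero blocks if necessary.

Call $T\subset\{1,\dots,p\}$ a {\bf key set} if $|T|=l$ and $\det W_T\not\equiv0$. Key sets are the admissible choices of $y_l$ in \eqref{eq:relation}. The corresponding $H$ consists of the rows of $WW_T^{-1}$ outside $T$.

\subsection{Key-node estimators}

For a node set $S$ and a delay $d\in\{0,1,\dots,\infty\}$, define
\begin{align}
 \Ecal_d(W,S)=\E\big\|y(0)-\E[\,y(0)\mid\zeta_S(t),\ t\le d\,]\big\|^2 .
\end{align}
No estimator based on these measurements has a smaller error, whether linear or not. Once its coefficients are fixed, the filter of \cite{CL25} is such an estimator with $|S|=l$ and $d=0$. The Wiener smoother \cite{LP15} has error
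\begin{align}\label{eq:wiener}
 \Ecal_\infty(W,S)=\int\trace\Big[W\big(I+\sigma^{-2}W_S^*W_S\big)^{-1}W^*\Big].
\end{align}
For a class $\Wcal$ and $l\le k<p$, put
\begin{align}
 \Rcal_d(\Wcal,k)=\sup_{W\in\Wcal}\ \min_{|S|\le k}\Ecal_d(W,S),\qquad
 r=k-l+1,\qquad r_*=\max\{r,2r-l\}.
\end{align}
Thus the nodes may be chosen with knowledge of $W$, $\sigma$ and $d$. Note that $r_*=r$ exactly when $k<2l$.

We study two problems:
\begin{enumerate}
 \item Finding the order of $\Rcal_d(\Wcal,k)$ in $\sigma$ and $d$.
 \item Finding the best rate at which the innovation log-determinant of $y_l$ can be identified from $\zeta_l$ alone.
\end{enumerate}

\section{Lower bounds for key-node filtering}\label{sec:lower}

We construct processes in which every node is the only good observer of some frequency. The basic two-node block is a power-complementary Butterworth pair \cite{V93}.

\begin{thm}[Lower bounds]\label{thm:lower}
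Let $l\le k<p$, and let $\mu\ge1$ be an integer with $\mu r_*\le n$. There is $\gamma_0=\gamma_0(p,n)>0$ with the following properties.
\begin{itemize}
\item[(a)] Some $W\in\Wcal_n(\gamma_0)$ with $W^*W=I$ on $\Tbb$ satisfies $\Ecal_\infty(W,S)\ge c\sigma^{1/\mu}$ for all $|S|\le k$ and all $\sigma\in(0,1]$. If $k<2l$, one can take $c=1/4$.
\item[(b)] For every finite $d$, some $V\in\Wcal_n(\gamma_0)$ satisfies $\Ecal_d(V,S)\ge c/(d+1)$ for all $|S|\le k$ and all $\sigma\in(0,1]$.
\end{itemize}
The bounds $c\sigma^{1/\mu}$ and $c/(d+1)$ also hold in $\Wcal_n^{\Cbb}$ under the weaker condition $\mu r\le n$.
\end{thm}

\begin{proof}
Put $a_1=1$, $a_2=-1$, and $a_j=e^{i\pi/j}$ for $j\ge3$. Let $\omega_j$ be the monic real minimal polynomial of $a_j$. It has degree one for $j\le2$ and degree two otherwise. For $K\ge2$, let $F_K$ be the column with entries
\begin{align}\label{eq:block}
 z^{\mu(\deg\omega_j-1)}\prod_{h\le K,\ h\ne j}\omega_h(z)^\mu,\qquad j=1,\dots,K .
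\end{align}
These entries have degree $\mu(2K-3)$ and no common zero. By the Fej\'er--Riesz theorem, there is a real polynomial $q$ of this degree, with zeros in $|z|<1$, such that $|q|=\|F_K\|$ on $\Tbb$. The column $V_K=F_K/q$ is stable, has norm one on $\Tbb$, and does not vanish in $|z|\ge1$. Put also $V_1=1$.

Form a block diagonal matrix from $l$ such columns. If $r\le l$, use $r$ copies of $V_2$ and $l-r$ copies of $V_1$. If $r>l$, use $l-1$ copies of $V_2$ and one copy of $V_{r-l+2}$. In both cases the matrix has $l+r=k+1$ rows and degree at most $\mu r_*$. Replace its first row by $p-k$ copies of that row divided by $\sqrt{p-k}$, and call the result $W^{(\mu)}$. It satisfies $W^{(\mu)*}W^{(\mu)}=I$ on $\Tbb$, and it lies in $\Wcal_n(\gamma_0)$ for small $\gamma_0$.

A set $S$ of at most $k$ nodes misses all copies of one of the $k+1$ original rows. By \eqref{eq:block}, there are a column index $j$ and a point $a\in\Tbb$ such that
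\begin{align}\label{eq:vanish}
 \|W^{(\mu)}_S(z)\iota_j\|\le C|z-a|^\mu,\qquad z\in\Tbb .
\end{align}
If the missed row belongs to a block $V_1$, the left side is identically zero.

(a) Take $W=W^{(\mu)}$. Since $[X^{-1}]_{jj}\ge1/[X]_{jj}$ for $X\succ0$, formula \eqref{eq:wiener} gives
\begin{align}\label{eq:column}
 \Ecal_\infty(W,S)\ge\int\frac{\sigma^2}{\sigma^2+\|W_S\iota_j\|^2}.
\end{align}
By \eqref{eq:vanish}, the integrand is at least $1/2$ on an arc of length $c\sigma^{1/\mu}$.

If $k<2l$, only $V_1$ and $V_2$ occur. Then $\|W_S\iota_j\|\le|\tan(\theta/2)|^\mu$, possibly after shifting $\theta$ by $\pi$. The integrand is at least $1/2$ on a set of normalized measure $\frac2\pi\arctan\sigma^{1/\mu}\ge\frac12\sigma^{1/\mu}$, which gives $c=1/4$.

(b) Put $\lambda=1+c_0/(d+1)$ and $V(z)=\frac12W^{(1)}(z/\lambda)$. Choose $c_0$ so small that $W^{(1)}$ is analytic on $|z|\ge(1+c_0)^{-2}$, with singular values in $[c,2]$ there. Then $V\in\Wcal_n(\gamma_0)$, after decreasing $\gamma_0$. At $\xi=\lambda a$ we have $V_S(\xi)\iota_j=0$ and $\|V(\xi)\iota_j\|=1/2$.

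By Gaussianity, the optimal estimator is a mean square limit of estimators $F(z)\zeta_S(d)$ with $F$ a polynomial in $z^{-1}$. The error of such an estimator is at least $\int\|g\|^2$, where $g=(z^{-d}V-FV_S)\iota_j$ is analytic in $|z|\ge1$. The Cauchy--Schwarz inequality for its coefficients gives
\begin{align}\nonumber
 \int\|g\|^2\ge(1-\lambda^{-2})\|g(\xi)\|^2=\tfrac14(1-\lambda^{-2})\lambda^{-2d}\ge\frac c{d+1}.
\end{align}

For complex processes take $\omega_j=z-a_j$, so that $V_K$ has degree at most $\mu(K-1)$. Use one block $V_{r+1}$ and $l-1$ blocks $V_1$. The same arguments apply.
\end{proof}

The noise bound does not depend on $H$ being unstable. For $0<\lambda<1$, the matrix $W^{(\mu)}(z/\lambda)$ belongs to $\Wcal_n(\gamma_0)$. Each of its nonzero entries is biproper, with all zeros and poles in $|z|<1$. A key set takes one row from each block, so \emph{every} key set gives a causal stable $H$ and a positive definite $\Phi_{y_l}$. For fixed $\sigma$, the error \eqref{eq:wiener} is continuous as $\lambda\uparrow1$. Hence the worst-case lower bound $c\sigma^{1/\mu}$ also holds within this subclass.

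\section{Selection of key nodes}\label{sec:select}

We now show that Theorem~\ref{thm:lower} cannot be improved. For a single model, one could add nodes to remove the zeros of high order one by one. This does not give a uniform bound, because the pole order of an inverse can increase under perturbation. For example, the inverse of $\left[\begin{smallmatrix}z-1&\eta\\0&z-1\end{smallmatrix}\right]$ has a simple pole for $\eta=0$ and a double pole for $\eta\neq0$. We therefore count zeros in clusters at all scales.

The argument is inspired by the tree of discs of non-Archimedean analysis \cite{BR10} and by basis exchange in valuated matroids \cite{DW92}. It uses no result from either theory.

\subsection{Minors and scales}

Fix $W\in\Wcal_n^{\Cbb}$, possibly real. For $|T|=l$, define
\begin{align}\label{eq:fT}
 f_T(z)=\det(zI-\mathbf A)\det W_T(z)=\det\begin{bmatrix}zI-\mathbf A&-\mathbf B\\ \mathbf C_T&\mathbf D_T\end{bmatrix},
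\end{align}
a polynomial of degree at most $n$. In the rest of this section, $T$ and $U$ denote key sets. Write $U\sim T$ if $|U\setminus T|\le1$. By Cramer's rule, the largest modulus of an entry of $WW_T^{-1}$ is
\begin{align}
 G_T(z)=\max_{U\sim T}|f_U(z)/f_T(z)|\ \ge 1 .
\end{align}

Let $Z$ consist of $0$ and the zeros of all nonzero $f_T$. Then $|Z|\le M:=1+n\binom pl$. For $a,b\in Z$, let $\delta(a,b)$ be the minimum, over chains in $Z$ from $a$ to $b$, of the longest step of the chain. This is the single-linkage ultrametric, and it satisfies
\begin{align}\label{eq:ultra}
 \delta(a,b)\le\max\{\delta(a,x),\delta(x,b)\},\qquad \delta(a,b)\le|a-b|\le M\delta(a,b).
\end{align}
Write $f_T=\alpha_T\prod_a(z-a)$, with zeros repeated according to multiplicity. For $b\in Z$ and $\rho>0$, define
\begin{align}
 \phi_T(b,\rho)=|\alpha_T|\prod_a\max\{\rho,\delta(a,b)\},\qquad
 \Gamma_T(b,\rho)=\max_{U\sim T}\frac{\phi_U(b,\rho)}{\phi_T(b,\rho)} .
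\end{align}
The ultrametric inequality gives
\begin{align}\label{eq:centre}
 \phi_T(b,\rho)=\phi_T(\tilde b,\rho)\qquad\text{if }\delta(b,\tilde b)\le\rho .
\end{align}
Say that $z$ is {\bf attached} to $(b,\rho)$ if $|z-b|=\rho$ and $\dist(z,Z)\ge\rho/M$. In particular, any $z\notin Z$ is attached to $(b,|z-b|)$, where $b$ is a nearest point of $Z$.

\begin{lem}[Comparison and exchange]\label{lem:exchange}
Put $\kappa=(2M)^{2n}$ and $C_1=2\kappa^4$.
\begin{itemize}
\item[(a)] Every $(b,\rho)$ has an attached point. At any attached point $z$, the ratios $|f_U(z)/f_T(z)|$ and $\phi_U(b,\rho)/\phi_T(b,\rho)$ agree within a factor $\kappa$. Hence so do $G_T(z)$ and $\Gamma_T(b,\rho)$.
\item[(b)] If $U\sim T$ attains the maximum in $\Gamma_T(b,\rho)$, then $\Gamma_U(b,\rho)\le C_1\Gamma_T(b,\rho)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Take $M+1$ equally spaced points on $|z-b|=\rho$. Their mutual distances are at least $4\rho/(M+1)\ge2\rho/M$. Each point of $Z$ is closer than $\rho/M$ to at most one of them, so one of them is attached.

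For an attached $z$ and $a\in Z$, we have $|z-a|\le\rho+M\delta(a,b)$. We also have $\rho\le M|z-a|$ and $\delta(a,b)\le|z-a|+\rho\le2M|z-a|$. Thus $|z-a|$ and $\max\{\rho,\delta(a,b)\}$ agree within a factor $2M$. Multiplying over the zeros of $f_U$ and $f_T$ proves the claim.

(b) The case $U=T$ is trivial. Otherwise $U$ is obtained from $T$ by replacing some $j$ with some $i$. Take an attached $z$, and let $X$ be the value of $WW_T^{-1}$ at $z$, with columns indexed by $T$. By (a),
\begin{align}\nonumber
 |X_{ij}|=|f_U(z)/f_T(z)|\ge\kappa^{-1}\Gamma_T(b,\rho)\ge\kappa^{-2}G_T(z).
\end{align}
Pivoting on $X_{ij}$ shows that the entries of $WW_U^{-1}$ at $z$ are $X_{vj}/X_{ij}$ and $X_{vh}-X_{vj}X_{ih}/X_{ij}$. Therefore $G_U(z)\le(1+\kappa^2)G_T(z)$. Two further uses of (a) give the claim.
\end{proof}

\subsection{A maximum-volume principle for rational matrices}

A {\bf cell} of radius $R$ is a set $Q=\{a\in Z:\delta(a,b)<R\}$ with $b\in Z$. Any point of a cell can serve as its center, and two cells of the same radius are equal or disjoint. Denote by $\nu_T(Q)$ the number of zeros of $f_T$ in $Q$, counted with multiplicity. The next lemma charges each added node to $\mu+1$ zeros.

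\begin{lem}\label{lem:descent}
Let $\mu\ge0$ be an integer, $Q$ a cell of radius $R$, and $T$ a key set. Put $L=R^\mu\Gamma_T(b,R)$, which by \eqref{eq:centre} is the same for all $b\in Q$. There is a node set $S\supseteq T$ such that
\begin{align}\label{eq:count}
 (\mu+1)\,|S\setminus T|\le\nu_T(Q)
\end{align}
and, for all $b\in Q$ and $0<\rho\le R$,
\begin{align}\label{eq:growth}
 \min_{U\subseteq S}\rho^\mu\Gamma_U(b,\rho)\le C_1^{\nu_T(Q)}L .
\end{align}
\end{lem}

\begin{proof}
We use strong induction on $\nu_T(Q)$. For $b\in Q$, put $g_b(\rho)=\rho^\mu\Gamma_T(b,\rho)$. This function is continuous, and $g_b(R)=L$. The interval $(0,R]$ splits into finitely many pieces, on each of which $g_b$ is a monomial and one fixed $U$ attains the maximum. Define
\begin{align}\nonumber
 \tau(b)=\sup\{\rho\in(0,R]:g_b(\rho)>L\},
\end{align}
with $\tau(b)=0$ if the set is empty. For $\rho\ge\tau(b)$, the choice $U=T$ satisfies \eqref{eq:growth}.

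Suppose that $\tau=\tau(b)>0$. Then $g_b(\tau)=L$. Let $Q_b\subseteq Q$ be the cell with center $b$ and radius $\tau$. If $a\in Q_b$, then \eqref{eq:centre} shows that $g_a$ and $g_b$ agree on an interval $(\tau-\epsilon,R]$. Hence $\tau(a)=\tau$ and $Q_a=Q_b$. It follows that distinct cells of the form $Q_b$ are disjoint.

Just below $\tau$, one key set $U\sim T$ attains the maximum, and
\begin{align}\nonumber
 g_b(\rho)=L\,(\rho/\tau)^{\,\mu+\nu_U(Q_b)-\nu_T(Q_b)} .
\end{align}
Since $g_b$ exceeds $L$ at points arbitrarily close to $\tau$ from below, the exponent is negative. It is an integer, so
\begin{align}\label{eq:drop}
 \nu_U(Q_b)\le\nu_T(Q_b)-(\mu+1).
\end{align}
In particular, this case cannot occur if $\nu_T(Q)\le\mu$, and then $S=T$ suffices. This starts the induction.

By continuity, $U$ also attains the maximum at $\tau$. Lemma~\ref{lem:exchange}(b) gives $\tau^\mu\Gamma_U(b,\tau)\le C_1L$. By \eqref{eq:drop}, the induction hypothesis applies to $Q_b$ and $U$. It gives a set $S_b\supseteq U$ that satisfies \eqref{eq:growth} for all centers in $Q_b$ and all $\rho\le\tau$, because $\nu_U(Q_b)+1\le\nu_T(Q)$. Moreover,
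\begin{align}\nonumber
 (\mu+1)|S_b\setminus T|\le(\mu+1)+\nu_U(Q_b)\le\nu_T(Q_b).
\end{align}
Let $S$ be the union of $T$ and one such $S_b$ for each distinct cell $Q_b$. These cells are disjoint, so \eqref{eq:count} holds.
\end{proof}

\begin{thm}[Selection principle]\label{thm:select}
Let $0\le\mu\le n$ be an integer. For each real or complex $W$ in $\Wcal_n^{\Cbb}$ there is a set $S$ of $l+s$ nodes such that
\begin{align}\label{eq:select}
 \min_{U\subseteq S}G_U(z)\le C\dist(z,Z)^{-\mu},\qquad z\in\Tbb\setminus Z,
\end{align}
where $s$ can be bounded as follows.
\begin{itemize}
\item[(a)] In general, $(\mu+1)s\le n$, with $C=C(p,n)$.
\item[(b)] If $W\in\Wcal_n(\gamma)$, one can have $(\mu+1)\max\{s,2s-l\}\le n$, with $C=C(p,n,\gamma)$.
\end{itemize}
\end{thm}

\begin{proof}
For $z\in\Tbb\setminus Z$, let $b$ be a nearest point of $Z$ and put $\rho=|z-b|$. Since $0\in Z$, we have $\rho\le1$ and $|b|\le2$.

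(a) Choose $T$ to maximize $\phi_T(0,3)$, so that $\Gamma_T(0,3)=1$. Apply Lemma~\ref{lem:descent} to the cell with center $0$ and radius $3$. This cell contains $b$, and $\nu_T\le n$. Lemma~\ref{lem:exchange}(a) then gives \eqref{eq:select} with $C=3^\mu\kappa C_1^n$.

(b) The idea is that one node serves two conjugate cells, while the self-conjugate cells never need more than $l$ extra nodes.

On $\Tbb$ we have $|f_U|\le2^n$, so the coefficients of all $f_U$ are bounded. The Cauchy--Binet formula and \eqref{eq:margin} give $\sum_U|f_U|^2\ge\gamma^{2n+2l}$ on $\Tbb$. Choose $T_\pm$ to maximize $|f_U(\pm1)|$, and put $T=T_+$. Then $|f_{T_\pm}(\pm1)|\ge c$. Hence there is $\beta=\beta(p,n,\gamma)\in(0,1]$ such that
\begin{align}\label{eq:ends}
 G_{T_\pm}(z)\le C\qquad\text{for }|z\mp1|\le\beta .
\end{align}
Put $R=\beta/(3M)$. If $|x|\le3$ and $\dist(x,Z)\ge R/M$, then
\begin{align}\nonumber
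 \left|\frac{f_T(1)}{f_T(x)}\right|=\prod_a\frac{|1-a|}{|x-a|}\le(1+4M/R)^n,
\end{align}
and so $G_T(x)\le C$. This proves \eqref{eq:select} when $\rho\ge R$. By Lemma~\ref{lem:exchange}(a), it also gives $\Gamma_T(b,R)\le C$ for every $b\in Z$ with $|b|\le2$.

Consider the cells of radius $R$ that meet $|b|\le2$. Apply Lemma~\ref{lem:descent} to each of them with the key set $T$. The union of the resulting sets satisfies \eqref{eq:select} when $\rho<R$. It remains to count the added nodes.

Since $W$ is real, conjugation preserves $Z$ and $\delta$, and $\phi_U(\bar b,\rho)=\phi_U(b,\rho)$. If $Q\ne\bar Q$, we may use the same node set for both cells, and $\nu_T(Q)=\nu_T(\bar Q)$. Let $\nu_1$ be the number of zeros of $f_T$ in these paired cells. They require $s_1$ added nodes, with $2(\mu+1)s_1\le\nu_1$. The self-conjugate cells contain $\nu_0$ zeros of $f_T$ and require $s_0$ added nodes, with $(\mu+1)s_0\le\nu_0$.

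Suppose that $\rho<R$ and that $b$ lies in a self-conjugate cell. Then $|b-\bar b|<MR$ by \eqref{eq:ultra}, and therefore
\begin{align}\nonumber
 \min\{|z-1|,|z+1|\}\le|z^2-1|=|z-\bar z|<(M+2)R\le\beta .
\end{align}
So \eqref{eq:ends} covers all such $z$. If $s_0>l$, we can thus replace those $s_0$ nodes by the $l$ nodes of $T_-$. We may therefore assume $s_0\le l$. As $s\le s_0+s_1$,
\begin{align}\nonumber
 (\mu+1)\max\{s,2s-l\}\le(\mu+1)(s_0+2s_1)\le\nu_0+\nu_1\le n .
\end{align}
\end{proof}

For $n=0$, part (a) is the static maximum-volume principle \cite{GT01}, up to the constant. For $\mu=n$ it uses exactly $l$ rows. The set $S$ does not depend on $\sigma$ or $d$.

\subsection{The worst-case filtering error}

The cost of a finite delay is bounded by the standard fact that a Hankel operator has rank at most the state dimension.

\begin{lem}\label{lem:delay}
For every $W$ in $\Wcal_n$ or $\Wcal_n^{\Cbb}$ and every nonempty $S$,
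\begin{align}\nonumber
 \Ecal_d(W,S)\le\Ecal_\infty(W,S)+\frac n{d+1}.
\end{align}
\end{lem}

\begin{proof}
The spectral density of $\zeta_S$ is bounded and bounded below. Let $\varepsilon(t)$ be its normalized innovation, and put $\Psi_j=\E[y(0)\varepsilon(j)^*]$. Then $\Ecal_d-\Ecal_\infty=\sum_{j>d}\|\Psi_j\|_F^2$. The Hankel matrix $[\Psi_{i+j}]_{i\ge0,\,j\ge1}$ is the cross-covariance of $(y(-i))_{i\ge0}$ and $(\varepsilon(j))_{j\ge1}$. Its norm is at most one, because $\Phi_y\preceq I$.

Let $\mathcal P$ be the closed span of the entries of $w(t),e(t)$ for $t\le0$. Let $\mathcal P_S\subseteq\mathcal P$ be that of $\zeta_S(t)$ for $t\le0$, and let $\mathcal X$ be spanned by the $n$ entries of the state at time $1$. For every $t$, the projection of $\zeta_S(t)$ onto $\mathcal P$ has entries in $\mathcal P_S+\mathcal X$. The same is therefore true of $\varepsilon(j)$. For $j\ge1$, the projection of $\varepsilon(j)$ is also orthogonal to $\mathcal P_S$. These projections thus lie in one space of dimension at most $n$.

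Since the entries of $y(-i)$ lie in $\mathcal P$, the Hankel matrix has rank at most $n$. Its squared Frobenius norm $\sum_{j\ge1}j\|\Psi_j\|_F^2$ is then at most $n$, and the claim follows.
\end{proof}

\begin{thm}[Worst-case error of the best $k$ nodes]\label{thm:main}
Let $l\le k<p$, and consider one of the following cases:
\begin{itemize}
\item[(a)] $\Wcal=\Wcal_n(\gamma)$ with $0<\gamma\le\gamma_0(p,n)$, and $\mu=\lfloor n/r_*\rfloor$;
\item[(b)] $\Wcal=\Wcal_n$ with $k<2l$, and $\mu=\lfloor n/r\rfloor$;
\item[(c)] $\Wcal=\Wcal_n^{\Cbb}$, and $\mu=\lfloor n/r\rfloor$.
\end{itemize}
If $\mu\ge1$, then uniformly in $0<\sigma\le1$ and $0\le d\le\infty$,
\begin{align}
 \Rcal_d(\Wcal,k)\asymp\sigma^{1/\mu}+\frac1{d+1}.
\end{align}
If $\mu=0$, then $\Rcal_\infty(\Wcal,k)\asymp\sigma^2$.
\end{thm}

\begin{proof}
For $\mu\ge1$, the lower bound follows from Theorem~\ref{thm:lower} and $\Ecal_d\ge\Ecal_\infty$. For $\mu=0$, take a constant $W$ with $W^*W=I$. Then \eqref{eq:column} gives $\Ecal_\infty\ge\sigma^2/2$.

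For the upper bound, take $S$ from Theorem~\ref{thm:select}. In case (a) we have $(\mu+1)r_*>n$, and in the other cases $(\mu+1)r>n$. In each case this forces $s<r$, that is, $|S|\le k$.

The integrand in \eqref{eq:wiener} is at most $l$. For each key set $U\subseteq S$, it is also at most $\sigma^2\|WW_U^{-1}\|_F^2\le pl\sigma^2G_U^2$. If $\mu=0$, then \eqref{eq:select} gives $\Ecal_\infty\le C\sigma^2$. If $\mu\ge1$, then \eqref{eq:select} and \eqref{eq:arc} give
\begin{align}\nonumber
 \Ecal_\infty(W,S)\le C\sum_{a\in Z}\int\min\{1,\sigma^2|z-a|^{-2\mu}\}
 \le C\int_0^\infty\min\{1,\sigma^2\theta^{-2\mu}\}\,d\theta\le C\sigma^{1/\mu}.
\end{align}
Lemma~\ref{lem:delay} completes the proof.
\end{proof}

In case (a), a proper subset of $k$ nodes therefore guarantees the order $\sigma^2$ of the raw measurements, with unlimited delay, if and only if
\begin{align}\label{eq:threshold}
 k\ge l+\min\big\{n,\lfloor(n+l)/2\rfloor\big\}.
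\end{align}
Below this threshold, the worst-case error of causal filtering does not even tend to zero with the noise. So the number of key nodes needed under noise is governed by the degree as well as the rank.

\section{Identification of the low rank latent variable}\label{sec:ident}

Let $W_l$ denote the last $l$ rows of $W$. Denote by $\Mcal_n(\gamma)$ the set of $W\in\Wcal_n(\gamma)$ such that
\begin{align}
 \det W_l(z)\ne0\quad\text{for }|z|\ge1,\qquad|\det W_l(\infty)|\ge\gamma .
\end{align}
For these models $H$ is causal and stable, and $y_l=W_lw$ is an innovation model. The zeros of $W_l$ may be close to $\Tbb$. By Jensen's formula, the log-determinant of the innovation covariance is
\begin{align}
 h(W)=\log|\det W_l(\infty)|^2=\int\log\det\Phi_{y_l}.
\end{align}
This is the entropy functional used in the first stage of \cite{CL25}. Any estimate of the innovation model of $y_l$ yields an estimate of $h$.

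\begin{thm}[Minimax rates]\label{thm:ident}
Let $n\ge1$ and $N\ge4n$. Let $0<\gamma\le\gamma_0(p,n)$, with $\gamma_0$ sufficiently small, and let $\sigma\in(0,1]$ be fixed and known. Then
\begin{align}
 \inf_{\hat h}\ \sup_{W\in\Mcal_n(\gamma)}\E|\hat h-h(W)|\asymp
 \begin{cases}
 N^{-1/(4n)},&\text{if $\hat h$ uses }\zeta_l(1),\dots,\zeta_l(N),\\
 N^{-1/2},&\text{if $\hat h$ uses }\zeta(1),\dots,\zeta(N).
 \end{cases}
\end{align}
The constants may depend on $p,n,\gamma,\sigma$. The first lower bound is $c(\sigma^4/N)^{1/(4n)}$ with $c$ independent of $\sigma$. It comes from a pair of models that gives the same bound for every choice of key set.
\end{thm}

\begin{proof}
\emph{Lower bounds.} For $0<\epsilon\le1$, let $u_\epsilon$ be a real polynomial of degree $n$ in $z^{-1}$, without zeros in $|z|\ge1$, such that
\begin{align}\nonumber
 |u_\epsilon(e^{i\theta})|^2=\tfrac12\big(\sin^{2n}(\theta/2)+\epsilon\big).
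\end{align}
By the maximum principle, $|u_\epsilon(z)|\ge2^{-n-1/2}|1-z^{-1}|^n$ for $|z|\ge1$. Let $v_\epsilon$ be the column with the $m+1$ entries $u_\epsilon(z),u_\epsilon(-z),\dots,u_\epsilon(-z)$, and put
\begin{align}\nonumber
 W^\epsilon=p^{-1/2}\diag(v_\epsilon,I_{l-1}).
\end{align}
Since $\max|1\pm z^{-1}|\ge1$, all $W^\epsilon$ belong to $\Mcal_n(\gamma_0)$ for small $\gamma_0$. Every key set consists of one entry of $v_\epsilon$ and the last $l-1$ nodes. All key sets have the same innovation log-determinant $h(W^\epsilon)$.

Take $\epsilon=\sigma^2/(2\sqrt N)$. Restricting the integral to $|\theta|\le2\epsilon^{1/(2n)}$, we obtain
\begin{align}\nonumber
 h(W^{2\epsilon})-h(W^\epsilon)=\int\log\frac{\sin^{2n}(\theta/2)+2\epsilon}{\sin^{2n}(\theta/2)+\epsilon}
 \ge\frac2\pi\Big(\log\frac32\Big)\epsilon^{1/(2n)} .
\end{align}
For any key set $T$, the two spectral densities of $\zeta_T$ differ only by $\epsilon/(2p)$ in one diagonal entry. Both are at least $\sigma^2I$. Lemma~\ref{lem:twopoint} applies, because $\epsilon/(2p\sigma^2)\le(Np)^{-1/2}$, and gives the first lower bound.

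For the second, apply Lemma~\ref{lem:twopoint} to $W^1$ and $(1+\eta)^{-1/2}W^1$, with $\eta=(Np)^{-1/2}$. Both lie in the class for small $\gamma_0$, and their values of $h$ differ by $l\log(1+\eta)$.

\emph{An estimator.} Let $S$ be the observed node set. Denote by $\Phi_S^W$ and $R_j^W$ the spectral density and covariance lags of $y_S$ under $W$. For $V,W\in\Wcal_n(\gamma)$, we claim that
\begin{align}\label{eq:lags}
 \Delta:=\|\Phi_S^V-\Phi_S^W\|_\infty\le C\max_{0\le j\le2n}\|R_j^V-R_j^W\| .
\end{align}
For $j\ge1$, the lag $R_j^W$ has the form $\mathbf C_S\mathbf A_W^{j-1}\mathbf G$. Multiply the series $\sum_{j\ge1}(R_j^V-R_j^W)z^{-j}$ by
\begin{align}\nonumber
 \det(I-z^{-1}\mathbf A_V)\det(I-z^{-1}\mathbf A_W).
\end{align}
The product is a polynomial of degree at most $2n$ in $z^{-1}$. Its coefficients are bounded combinations of the first $2n$ lag differences. The multiplier has modulus at least $\gamma^{2n}$ on $\Tbb$, which proves \eqref{eq:lags}.

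Let $\hat R_j$ be the unbiased sample lags of $\zeta_S$, with $\sigma^2I$ subtracted at lag zero. The spectral density of $\zeta_S$ is at most $2I$, so its lags are uniformly square summable. The Gaussian fourth-moment formula gives $\E\|\hat R_j-R_j^W\|^2\le C/N$ for $j\le2n$.

Choose $V\in\Mcal_n(\gamma)$ to minimize $\max_{j\le2n}\|R_j^V-\hat R_j\|$ to within $N^{-1/2}$. This can be done measurably, using a countable family whose lag vectors are dense. Put $\hat h=h(V)$. By \eqref{eq:lags}, $\E\Delta\le CN^{-1/2}$. It remains to bound $|h(V)-h(W)|$ in terms of $\Delta$.

\emph{Key nodes only.} The polynomial \eqref{eq:fT} for $W_l$ has $n$ zeros $b_1,\dots,b_n$, and its leading coefficient has modulus at least $\gamma$. All singular values of $W_l$ on $\Tbb$ are at most one. The smallest of them is therefore at least
\begin{align}\nonumber
 |\det W_l(z)|\ge\gamma2^{-n}\min_i|z-b_i|^n .
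\end{align}
Using $\Phi_S^V\preceq\Phi_S^W+\Delta I$ and \eqref{eq:arc}, we get
\begin{align}\nonumber
 h(V)-h(W)\le l\sum_i\int\log\big(1+C\Delta|z-b_i|^{-2n}\big)
 \le C\int_0^\infty\log(1+C\Delta\theta^{-2n})\,d\theta\le C\Delta^{1/(2n)} .
\end{align}
The same holds with $V$ and $W$ exchanged. Jensen's inequality gives the rate $N^{-1/(4n)}$.

\emph{All nodes.} Let $g^W$ be the column of all $l\times l$ minors of $W$. Then $g^Wg^{W*}$ is the $l$-th compound matrix of $WW^*$, so
\begin{align}\nonumber
 \|g^Vg^{V*}-g^Wg^{W*}\|_\infty\le l\Delta .
\end{align}
By \eqref{eq:margin}, $\gamma^l\le\|g^W(z)\|\le1$ for $|z|\ge1$. Theorem~\ref{thm:corona} gives an analytic row $x$ with $xg^W=1$ and $\|x\|_\infty\le C$. Let $\iota$ select the minor $\det W_l$, and put
\begin{align}\nonumber
 \tilde x(z)=\iota'+\big(\det W_l(\infty)-\det W_l(z)\big)x(z).
\end{align}
Then $\tilde xg^W$ is the constant $\det W_l(\infty)$, while $\tilde xg^V$ takes the value $\det V_l(\infty)$ at infinity. Hence
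\begin{align}\nonumber
 |\det V_l(\infty)|^2\le\int|\tilde xg^V|^2\le|\det W_l(\infty)|^2+C\Delta .
\end{align}
Exchanging $V$ and $W$, and using $|\det V_l(\infty)|,|\det W_l(\infty)|\ge\gamma$, we obtain $|h(V)-h(W)|\le C\Delta$. This gives the rate $N^{-1/2}$.
\end{proof}

Thus accuracy $\epsilon$ over this class needs order $\epsilon^{-4n}$ samples for a first stage that reads only $\zeta_l$. Order $\epsilon^{-2}$ suffices when the other measurements are read as well. The gap cannot be closed by replacing maximum entropy extension with another estimator.

\section{Examples}\label{sec:example}

\subsection{Example 1: a stable relation under weak noise}

The loss is visible even when the poles of $H$ are far from the circle. Let $p=2$, $l=1$, $\sigma=10^{-3}$, and
\begin{align}\nonumber
 W(z)=\begin{bmatrix}w_1\\w_2\end{bmatrix}
 =\frac1{\sqrt{1.5^{20}+0.5^{20}}}\begin{bmatrix}(1-0.5z^{-1})^{10}\\(1+0.5z^{-1})^{10}\end{bmatrix}\in\Wcal_{10}.
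\end{align}
For either key node, $H$ is causal with poles of modulus $1/2$. On $|\theta|\le\pi/4$ we have
\begin{align}\nonumber
 |w_1|^2\le\Big(\frac{1.25-2^{-1/2}}{2.25}\Big)^{10}<\sigma^2,\qquad |w_2|^2>0.24 .
\end{align}
By \eqref{eq:wiener} and symmetry, every estimator based on one node has error at least $\frac14\cdot\frac12\cdot0.24=0.03$. The unfiltered estimate $\hat y=\zeta$ has error $2\times10^{-6}$. The best key-node filter is therefore more than $10^4$ times worse than no filtering.

\subsection{Example 2: the role of the margin}

The margin in Theorem~\ref{thm:main}(a) cannot be dropped in general when $k\ge2l$. Take $l=1$, $k=n=2$ and $p=3$, so that the error with a margin has order $\sigma^2$. Put $\eta=\sigma^{1/3}$ and
\begin{align}\nonumber
 W=q^{-1}\begin{bmatrix}\eta(z-1)^2& z^2-1&\eta(z+1)^2\end{bmatrix}',
\end{align}
where the stable real quadratic $q$ makes $\|W\|=1$ on $\Tbb$. With $x=|\tan(\theta/2)|$, the moduli of the entries are proportional to $\eta x^2$, $x$ and $\eta$.

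If the second node is omitted, then $\|W_S\|^2\le5\eta^2$ for $1/2\le x\le2$. By \eqref{eq:column}, the error is at least $c\sigma^2/\eta^2$. If the third node is omitted, then $\|W_S\|^2\le2x^2/\eta^2$ for $x\le1$, and the error is at least $c\sigma\eta$. The first node is symmetric to the third. Hence $\Rcal_\infty(\Wcal_2,2)\ge c\sigma^{4/3}$.

\section{Conclusion}\label{sec:conclu}

We have determined the worst-case order of the error in recovering a noisy low rank Gaussian process from its best $k$ nodes, for the three classes in Theorem~\ref{thm:main}. For real processes with a margin, the number of nodes needed to retain the order $\sigma^2$ is given by \eqref{eq:threshold}. Over $\Mcal_n(\gamma)$, restricting the first stage of identification to the key nodes slows its minimax rate from $N^{-1/2}$ to $N^{-1/(4n)}$. Uniformly accurate algorithms must therefore use more than the $l$ key nodes, or assume that the key nodes are well conditioned on their own.

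Two questions remain open. For real processes with no margin and $k\ge2l$, our proofs give the lower bound with $\lfloor n/r_*\rfloor$ and the upper bound with $\lfloor n/r\rfloor$, but not the exact order. In addition, the constant in Theorem~\ref{thm:select} grows rapidly with $n$, and we do not know whether it can be made polynomial.

\appendix

\section{Some useful results}\label{apdx}

The first result is Le Cam's two-point bound \cite[Chapter 2]{T09}, specialized to stationary Gaussian data.

\begin{lem}\label{lem:twopoint}
Suppose that two real zero-mean stationary Gaussian processes of dimension at most $p$ have spectral densities with $0\prec\Phi_1\preceq\Phi_2\preceq(1+\eta)\Phi_1$, where $\eta\le(Np)^{-1/2}$. For any real numbers $h_1,h_2$ and any estimator $\hat h$ based on $N$ consecutive samples,
\begin{align}\nonumber
 \max_{i=1,2}\E_i|\hat h-h_i|\ge|h_1-h_2|/4 .
\end{align}
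\end{lem}

\begin{proof}
The covariance matrices $\Sigma_1,\Sigma_2$ of the samples satisfy the same inequalities. So the eigenvalues $\lambda_j$ of $\Sigma_1^{-1}\Sigma_2$ lie in $[1,1+\eta]$, and the Kullback--Leibler divergence is
\begin{align}\nonumber
 \tfrac12\sum_j(\lambda_j-1-\log\lambda_j)\le Np\eta^2/4\le1/4 .
\end{align}
By Pinsker's inequality, the total variation distance is at most $1/2$. The sum of the two risks is at least $|h_1-h_2|$ times one minus this distance.
\end{proof}

The second is the corona theorem with bounds, stated for the exterior of the disc.

\begin{thm}[\cite{C62}; see also {\cite[Chapter VIII]{G07}}]\label{thm:corona}
Let $g$ be a column of $J$ functions analytic in $|z|>1$, including infinity, with $0<\beta\le\|g(z)\|\le1$ there. Then there is a row $x$ of functions analytic in the same region such that $xg=1$ and $\sup\|x(z)\|\le C(J,\beta)$.
\end{thm}

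\end{document}
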